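# Relative Concentration of Gaussian Kernel Matrices: Measuring the Deviation by the Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distance between an $n\times n$ Gaussian kernel matrix $K$ and its expectation $M$. For isotropic Gaussian clusters in dimension $d$, with noise level $\sigma$ and bandwidth $\delta$, Liang et al. (2024) and Amini & Razaee (2021) bound this distance by $O(\tau n)$, where $\tau=\sigma/(\delta\sqrt d)$. We replace $n$ by $\|M\|_\star\sqrt{\ell_\star}\,e^{C\tau^2\ell_\star}$, where $\|\cdot\|_\star$ is the Frobenius or the operator norm and $\ell_\star=\log(en/\|M\|_\star)$. The new bound implies the earlier one. It holds for arbitrary means and for noise that is any Lipschitz image of a Gaussian vector, and its leading term is optimal up to the constants. In sufficiently high dimension we also determine the order of the operator-norm deviation as an explicit function of the means. For $k$ balanced, well-separated clusters, the operator-norm bound improves by a factor $k/\sqrt{\log k}$. As a consequence, the multiple kernel clustering iteration of Liang et al. finds the cluster subspace when $d\gg\log k$ and $n\gg k$, whereas the earlier bound requires $d\gg k^2$.

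## 1. Introduction

Kernel clustering works with an empirical kernel matrix $K$, while the block structure of the clusters is visible in its expectation $M=\mathbb EK$. A guarantee for such a method therefore needs a bound on $K-M$. For isotropic Gaussian clusters with largest noise level $\sigma_\infty$, Liang et al. (2024, Theorem 4.2) prove that, with probability at least $1-e^{-\xi^2}$,

$$\|K-M\|_{\rm F}\lesssim \tau\,(n+\xi\sqrt n),\qquad \tau=\frac{\sigma_\infty}{\delta\sqrt d}. \tag{1}$$

They base their scalable multiple kernel clustering (SMKC) method on this estimate. Amini & Razaee (2021) had obtained the same order for general Lipschitz kernels.

Bound (1) does not depend on the means. As the clusters move apart, $M$ becomes smaller but the bound does not, and it can exceed the norm of $M$. We prove a relative estimate instead. Let $\|\cdot\|_\star$ be the Frobenius or the operator norm. Whenever $\tau^2\log(en/\|M\|_\star)\le1$,

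$$\|K-M\|_\star\lesssim \tau\,\|M\|_\star\sqrt{\log\frac{en}{\|M\|_\star}} \tag{2}$$

with probability at least $1-1/n$. For $k\ge2$ balanced, well-separated clusters with $\sigma=\delta$ and $d\gtrsim\log k$, the two bounds compare as follows.

| Norm | Order of the norm of $M$ | Bound (1) | Bound (2) |
|---|---|---|---|
| Frobenius | $n/\sqrt k$ | $n/\sqrt d$ | $n\sqrt{\log k}/\sqrt{kd}$ |
| Operator | $n/k$ | $n/\sqrt d$ | $n\sqrt{\log k}/(k\sqrt d)$ |

We make three contributions.

1. We prove a relative concentration theorem with no restriction on $n$, $d$, the means or the bandwidth. It contains both (1) and (2).
2. We show that its leading term is optimal. We also give a two-sided estimate in terms of the individual arrangement of the means.
3. We bound the distance from every SMKC iterate to the true cluster subspace.

Section 2 reviews earlier results and Section 3 fixes the setting. Section 4 states the concentration theorems, Section 5 applies them to SMKC, and Section 6 lists the limitations. All proofs are in Appendix A.

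## 2. Related Work

Our results concern kernel matrices, and our proofs use norm bounds for Gaussian matrices. We review the two topics in turn.

### 2.1. Concentration of Kernel Matrices

El Karoui (2010) analyzed kernel matrices in signal-plus-noise models. The closest work to ours is Amini & Razaee (2021). Their Theorem 1 gives the right side of (1) in operator norm, for Lipschitz kernels and a class of noise laws that includes strongly log-concave ones. Their Remark 1 gives the mean-square Frobenius bound. They also show that the order $\tau n$ is attained by a worst-case Lipschitz kernel. This leaves open the dependence on $M$, which we determine for the Gaussian kernel.

Kaushik et al. (2025) bound the norms of general kernel matrices of i.i.d. samples by decoupling, with factors logarithmic in $n$. Lin et al. (2026) compare multi-scale Gaussian kernel matrices with block-constant matrices, up to factors $n^\varepsilon$. They obtain row-wise eigenvector bounds, which we do not address. An estimate that loses a factor growing with $n$ cannot imply (1), and avoiding such a loss is the main difficulty in our proof.

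### 2.2. Norms of Gaussian Matrices

The Maurey–Pisier inequality (Pisier, 1986) reduces a nonlinear function of Gaussian variables to a conditionally Gaussian one. General matrix concentration inequalities, including their nonlinear forms (Huang & Tropp, 2021), multiply the main term by a logarithmic factor. Bandeira & van Handel (2016) moved this factor to a lower-order term for independent entries. Bandeira & Boedihardjo (2021) treated correlated entries, and Bandeira et al. (2026) proved strengthened noncommutative Khintchine inequalities using operators on Fock spaces. Lemma A.2 is an estimate of this kind, proved by the Fock-space method. We claim no novelty for it and include a proof for completeness.

## 3. Notations and Assumptions

**Mathematical notations.** The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\star$ stands for op or F. The kernel matrix has entries $K_{ij}=\exp(-\|x_i-x_j\|^2/2\delta^2)$, where $\delta>0$ is deterministic. Put

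$$M=\mathbb EK,\qquad \Lambda_\star=\|M\|_\star,\qquad \ell_\star=\log\frac{en}{\Lambda_\star},\qquad \nu_\star=\big(\mathbb E\|K-M\|_\star^2\big)^{1/2}.$$

We abbreviate $\lambda=\Lambda_{\rm op}$ and $\ell=\ell_{\rm op}$. Then $1\le\lambda\le\Lambda_{\rm F}\le n$. Since $u\log(en/u)$ increases on $[1,n]$,

$$\log(en)\le\Lambda_\star\ell_\star. \tag{3}$$

**Assumption 3.1.** The samples are $x_i=T_i(z_i)$, where $z_1,\dots,z_n$ are independent standard Gaussian vectors in $\mathbb R^m$, and each $T_i:\mathbb R^m\to\mathbb R^d$ is $\tau\delta$-Lipschitz for some $\tau>0$.

This covers Gaussian samples with arbitrary means and covariances. By the contraction theorem of Caffarelli (2000), it also covers affine images of strongly log-concave laws. The model of Liang et al., in the normalization used in their proofs, is $T_i(z)=\mu_p+\sigma_pz/\sqrt d$ for $i$ in cluster $p$. It gives the value of $\tau$ in (1).

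Our lower bounds use the following special case.

**Assumption 3.2.** The samples are $x_i=\mu_i+\sigma z_i/\sqrt d$, with arbitrary $\mu_1,\dots,\mu_n\in\mathbb R^d$ and independent standard Gaussian $z_i\in\mathbb R^d$. Here $\tau=\sigma/(\delta\sqrt d)$.

## 4. Motivation and Main Results

### 4.1. Relative Concentration around the Expectation

The proof of (1) assigns to every entry the largest slope of the kernel. However, the Gaussian kernel is flat where it is small. Moreover, positive definiteness limits how many entries one sample can move at once. Together these facts bound the derivative of $K$ in terms of $K$ itself, which leads to our main theorem.

**Theorem 4.1.** *Under Assumption 3.1, for $\star\in\{{\rm op},{\rm F}\}$,*

$$\nu_\star\lesssim\tau\sqrt{\ell_\star}\,e^{C\tau^2\ell_\star}\Lambda_\star. \tag{4}$$

*For every $\xi\ge1$, with probability at least $1-e^{-\xi^2}$,*

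$$\big|\,\|K-M\|_\star-\nu_\star\big|\lesssim\tau\xi\sqrt{\lambda+\nu_\star}+\tau^2\xi^2, \tag{5}$$

*and consequently*

$$\|K-M\|_\star\lesssim\tau\sqrt{\ell_\star}\,e^{C\tau^2\ell_\star}\Lambda_\star+\tau\xi\sqrt\lambda+\tau^2\xi^2. \tag{6}$$

**Remark.** Taking $\xi^2=\Lambda_\star\ell_\star$ in (6) and using (3) gives (2).

Bound (6) also implies (1) for all parameter values. It suffices to consider $\xi\ge1$. Since $\|K-M\|_{\rm F}\le n$, we may assume that $\tau(1+\xi/\sqrt n)$ is below a small constant. As $\Lambda_\star=ne^{1-\ell_\star}$, the first term of (6) is then at most $e\tau n\sqrt{\ell_\star}e^{-\ell_\star/2}\lesssim\tau n$. Each of the other two terms is at most $\tau\xi\sqrt n$.

### 4.2. The Deviation for a Given Arrangement of the Means

By (5), the deviation concentrates around $\nu_\star$. The quantity $\nu_{\rm F}^2$ is simply the sum of the entrywise variances. The next theorem identifies $\nu_{\rm op}$ in terms of

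$$\gamma=\frac1\delta\max_{\|y\|=1}\Big(\sum_i\Big\|\sum_jy_jM_{ij}(\mu_i-\mu_j)\Big\|^2\Big)^{1/2},$$

which is the largest singular value of an explicit $nd\times n$ matrix.

**Theorem 4.2.** *Under Assumption 3.2, suppose that $d\ge16\ell^2$ and $\lambda\min\{1,\sigma^2/\delta^2\}\ge2\log(en)$. Then*

$$\nu_{\rm op}\asymp\frac{\sigma}{\delta\sqrt d}\Big(\gamma+\frac\sigma\delta\,\lambda\Big).$$

*Moreover, $\frac12\nu_{\rm op}\le\|K-M\|\le\frac32\nu_{\rm op}$ with probability at least $1-\exp(1-c\lambda\sigma^2/\delta^2)$.*

**Remark.** The term $\gamma$ comes from noise along the differences of the means. The second term comes from fluctuations in the lengths of the noise vectors. In particular, if $\sigma\asymp\delta$, no arrangement satisfying the hypotheses has relative error of order below $1/\sqrt d$.

### 4.3. Optimality

**Theorem 4.3.** *Fix $\star\in\{{\rm op},{\rm F}\}$. The following hold under Assumption 3.2.*

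1. *Let all means coincide, and let $\tau\le1$, $d\ge\tau^{-2}$ and $n\ge(1+2\tau^2)^d$. Then $\ell_\star\asymp\tau^2d$ and*
$$\nu_\star\gtrsim\tau\sqrt{\ell_\star}\,e^{c\tau^2\ell_\star}\Lambda_\star.$$
2. *Let $k\ge2$ divide $n$, and let $d\ge16\log k$ and $\sigma\le\delta$. There is an arrangement of $k$ equal clusters with $\Lambda_\star\asymp(n/k)\|I_k\|_\star$, $\ell_\star\asymp\log k$ and*
$$\nu_\star\gtrsim\tau\sqrt{\ell_\star}\,\Lambda_\star.$$

**Remark.** In the first part, $\ell_\star$ takes every order of magnitude as $d$ varies. So (4) is sharp, up to its constants, for every $\tau\le1$ and every order of $\ell_\star$. The second part shows that the logarithm is needed even when the noise is small.

## 5. Theoretical Analysis of Multiple Kernel Clustering

Write $[A]_k$ for a rank-$k$ truncated SVD of $A$. Given full kernel matrices $K_1,\dots,K_V$, SMKC starts from $\widetilde K_v=[K_v]_k$ and alternates

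$$K^*\leftarrow\Big[\frac1V\sum_v\widetilde K_v\Big]_k,\qquad \widetilde K_v\leftarrow\Big[\frac{K_v+K^*}2\Big]_k.$$

It then clusters the rows of $H$, the matrix of the top $k$ left singular vectors of $K^*$.

Suppose that each view satisfies Assumption 3.1, and that in each view $T_i$ depends only on the cluster of $i$ in a common partition into $k$ clusters. Let $P$ be the orthogonal projection onto the span of the cluster indicators. Let $B_v$ be the block-constant matrix whose entries are the expected kernel values of two independent samples from the corresponding clusters in view $v$. Put $B=V^{-1}\sum_vB_v$. This matrix is positive semidefinite, and $\lambda_k(B)$ denotes its $k$-th largest eigenvalue. A superscript $(v)$ marks the parameters of view $v$.

**Theorem 5.1.** *Suppose that $\lambda_k(B)>0$ and $(\tau^{(v)})^2\ell^{(v)}\le1$ for all $v$. With probability at least $1-V/n$, at every iteration,*

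$$\|HH^\top-P\|\lesssim\frac1{\lambda_k(B)}\Big(1+\frac1V\sum_v\tau^{(v)}\sqrt{\ell^{(v)}}\,\lambda^{(v)}\Big).$$

**Remark.** Suppose that there are $k\ge2$ clusters of equal size, and that every view satisfies Assumption 3.2 with $\sigma\le\delta$ and $d\ge C\log k$. Call the cluster means *well separated* if

$$\max_p\sum_{q\ne p}\exp\Big(-\frac{\|\mu_p-\mu_q\|^2}{2\delta^2+4\sigma^2/d}\Big)\le\frac12.$$

If this holds in every view, formula (12) below and diagonal dominance give $\lambda^{(v)}\asymp\lambda_k(B)\asymp n/k$. Hence

$$\|HH^\top-P\|\lesssim\sqrt{\frac{\log k}{d}}+\frac kn.$$

The same argument with (1) gives only $k/\sqrt d+k/n$.

## 6. Conclusions and Limitations

The deviation of a Gaussian kernel matrix is governed by the norm of its expectation. We have found the optimal form of this dependence in Frobenius and operator norm, and used it to analyze SMKC with many clusters. The results have the following limitations.

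1. When $\|M\|_\star\asymp n$, our bound has the same order as (1). Theorem 4.3 shows that this is unavoidable.
2. The bandwidth is fixed in advance, and Theorem 5.1 treats full kernel matrices rather than sampled anchors.
3. Theorem 4.2 requires a common noise level and $d\gtrsim\ell^2$. We do not claim that the terms of (6) involving $\xi$ are optimal.

## A. Proof

By rescaling, we take $\delta=1$. Statements about derivatives of Lipschitz maps hold almost everywhere. We often use that both matrix norms are monotone in the entries of a nonnegative matrix.

For $\theta\in\{\frac12,1\}$, the function $u\log^\theta(e/u)$ is nondecreasing on $(0,1]$. Treating $u\le\rho$ and $u\ge\rho$ separately gives

$$u\log^\theta(e/u)\le(u+\rho)\log^\theta(e/\rho)\qquad(0<u,\rho\le1). \tag{7}$$

### A.1. The proof of Theorem 4.1

The proof uses four lemmas. The first is the Maurey–Pisier inequality.

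**Lemma A.1** (Pisier, 1986)**.** *Let $z,g$ be independent standard Gaussian vectors, and let $F$ be a Lipschitz map into a finite-dimensional normed space. For $q\ge1$,*

$$\mathbb E\|F(z)-\mathbb EF(z)\|^q\le(\pi/2)^q\,\mathbb E\|DF(z)g\|^q.$$

*In particular, a real Lipschitz function $f$ satisfies $\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt q\,\big\|\|\nabla f\|\big\|_{L^q}$.*

**Lemma A.2.** *Let $J_1,\dots,J_n\in\mathbb R^{n\times m}$ be fixed. Let $A$ have columns $J_ig_i$, where the $g_i$ are independent standard Gaussian vectors. Put*

$$a=\Big\|\sum_iJ_iJ_i^\top\Big\|^{1/2},\qquad b=\max_i\|J_i\|_{\rm F},\qquad\kappa=\max_i\|J_i\|.$$

*Then $\mathbb E\|A\|\lesssim a+b+\kappa\sqrt{\log(en)}$.*

*Proof.* Write $X=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}=\sum_\alpha g_\alpha X_\alpha$, where $\alpha=(i,r)\in[n]\times[m]$ and

$$X_{ir}(u,w)=\big(w(i)J_ie_r,\ \langle J_ie_r,u\rangle e_i\big)\qquad(u,w\in\mathbb R^n).$$

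Then $\|\sum_\alpha X_\alpha^2\|=\max(a,b)^2$.

Consider $\mathbb R^{2n}$-valued polynomials $f$ in $g$, with the Gaussian $L^2$ inner product. The adjoint of $\partial_\alpha$ is $\partial_\alpha^*=g_\alpha-\partial_\alpha$. So multiplication by $X$ equals $S+S^*$, where $S=\sum_\alpha X_\alpha\partial_\alpha$. The relation $\partial_\beta\partial_\alpha^*=\partial_\alpha^*\partial_\beta+1_{\alpha=\beta}$ gives

$$\|S^*f\|_{L^2}^2=\sum_\alpha\|X_\alpha f\|_{L^2}^2+\mathbb E\sum_{\alpha,\beta}\langle X_\alpha\partial_\beta f,X_\beta\partial_\alpha f\rangle.$$

Write $\partial_{ir}f=(u_{ir},w_{ir})$. Let $U_i$ be the matrix with columns $u_{ir}$, and put $c_{ij}=(w_{ir}(j))_r\in\mathbb R^m$. The double sum equals

$$\sum_{i,j}\langle J_ic_{ij},J_jc_{ji}\rangle+\sum_i{\rm Tr}\big[(J_i^\top U_i)^2\big].$$

By Cauchy–Schwarz, this is at most

$$\kappa^2\sum_{i,j}\|c_{ij}\|^2+\kappa^2\sum_i\|U_i\|_{\rm F}^2=\kappa^2\sum_\alpha\|\partial_\alpha f\|^2.$$

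If $f$ has degree at most $p$, its Hermite expansion gives $\sum_\alpha\|\partial_\alpha f\|_{L^2}^2\le p\|f\|_{L^2}^2$. Hence $\|S^*f\|_{L^2}\le L\|f\|_{L^2}$, where $L^2=\max(a,b)^2+p\kappa^2$. Since $Sf$ also has degree at most $p$,

$$\|Sf\|_{L^2}^2=\langle f,S^*Sf\rangle_{L^2}\le L\|f\|_{L^2}\|Sf\|_{L^2}.$$

Thus $\|Xf\|_{L^2}\le2L\|f\|_{L^2}$ for all such $f$. Applying this $p$ times,

$$\mathbb E\|A\|^{2p}\le\mathbb E\,{\rm Tr}X^{2p}=\sum_{j=1}^{2n}\|X^pe_j\|_{L^2}^2\le2n(2L)^{2p}.$$

Take $p=\lceil\log(en)\rceil$. □

Call a Lipschitz map $F$ from $(\mathbb R^m)^n$ to the symmetric $n\times n$ matrices *pairwise* if its diagonal is constant and $F_{ij}$ depends only on $(z_i,z_j)$. The matrix $K$ is pairwise. For such a map, let $J_i$ be the matrix whose $j$-th row is $(\nabla_{z_i}F_{ij})^\top$, and put $\Gamma_{ij}=\|\nabla_{z_i}F_{ij}\|$. Define $a,b,\kappa$ from these random matrices $J_i$ as in Lemma A.2.

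**Lemma A.3.** *For a pairwise map $F$,*

$$\mathbb E\|F-\mathbb EF\|_{\rm F}\lesssim\mathbb E\|\Gamma\|_{\rm F},\qquad \mathbb E\|F-\mathbb EF\|\lesssim\mathbb E\big[a+b+\kappa\sqrt{\log(en)}\big].$$

*Moreover, $b$ is the largest Euclidean norm of a row of $\Gamma$, and $\kappa\le b\le\|\Gamma\|$ and $a\le\|\Gamma\|$.*

*Proof.* We have $DF(z)g=A+A^\top$, where $A$ has columns $J_ig_i$. Apply Lemma A.1 and condition on $z$. The first bound follows from $\mathbb E_g\|A\|_{\rm F}^2=\|\Gamma\|_{\rm F}^2$, and the second from Lemma A.2. For a unit vector $y$,

$$\sum_i\|J_i^\top y\|^2\le\sum_i\Big(\sum_j\Gamma_{ij}|y_j|\Big)^2\le\|\Gamma\|^2,$$

so $a\le\|\Gamma\|$. The statements about $b$ and $\kappa$ follow from the definitions. □

**Lemma A.4.** *For $F=K$ and every $\rho\in(0,1]$, the following hold.*

1. $\Gamma_{ij}\le\tau\sqrt{2\log(e/\rho)}\,(K_{ij}+\rho)$.
2. $J_iJ_i^\top\preceq\tau^2K$ *for every $i$.*
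3. $\|K\|^{1/2}$ *is a $\tau$-Lipschitz function of $z=(z_1,\dots,z_n)$.*

*Proof.* We have $\Gamma_{ij}\le\tau K_{ij}\|x_i-x_j\|=\tau K_{ij}\sqrt{2\log(1/K_{ij})}$. Part 1 follows from (7).

For part 2, let $f(x)=\sum_jy_je^{-\|x-x_j\|^2/2}$, and let $\omega\sim\mathcal N(0,I_d)$. For a unit vector $u$, the Fourier representation of the kernel gives

$$\langle u,\nabla f(x)\rangle=\mathbb E_\omega\Big[{\rm i}\langle\omega,u\rangle e^{{\rm i}\langle\omega,x\rangle}\sum_jy_je^{-{\rm i}\langle\omega,x_j\rangle}\Big].$$

By Cauchy–Schwarz, $\|\nabla f(x)\|^2\le y^\top Ky$. The $i$-th summand of $f$ has zero gradient at $x_i$, so $J_i^\top y=DT_i(z_i)^\top\nabla f(x_i)$. Hence $\|J_i^\top y\|^2\le\tau^2y^\top Ky$.

For part 3, write $K=\Phi^*\Phi$, where $\Phi e_i=\phi(x_i)$ and $\phi$ is the feature map. Then $\|K\|^{1/2}=\|\Phi\|$, and

$$\|\phi(x)-\phi(x')\|^2=2-2e^{-\|x-x'\|^2/2}\le\|x-x'\|^2.$$

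So $z\mapsto\Phi$ is $\tau$-Lipschitz in Hilbert–Schmidt norm, and therefore in operator norm. □

*Proof of Theorem 4.1.* Put $G=\|K-M\|_\star$ and $\rho=\Lambda_\star/n$, so that $\log(e/\rho)=\ell_\star$.

**Step 1: the mean.** We reveal the noise in $N$ small pieces. Write $z=N^{-1/2}(z^{(1)}+\dots+z^{(N)})$ with independent standard Gaussian summands, and set

$$F_s=\mathbb E[K\mid z^{(1)},\dots,z^{(s)}],\qquad u_s=\mathbb E\|F_s\|_\star.$$

Then $F_0=M$ and $F_N=K$. By Jensen's inequality, $\Lambda_\star\le u_s\le n$.

Fix $z^{(1)},\dots,z^{(s-1)}$. As a function of $z^{(s)}$, the matrix $F_s$ is pairwise and has mean $F_{s-1}$. Its derivatives are $N^{-1/2}$ times the conditional expectations of the derivatives of $K$. The left sides of parts 1 and 2 of Lemma A.4 are convex in the derivative, and the right sides are affine in $K$. So both parts hold for $F_s$, with $\tau/\sqrt N$ in place of $\tau$. For this map, therefore,

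$$\mathbb E\|\Gamma\|_\star\le\tau\sqrt{2\ell_\star/N}\,(u_s+\rho n)\le2\tau\sqrt{2\ell_\star/N}\,u_s.$$

When $\star={\rm op}$, part 2 and (3) also give

$$\mathbb E\kappa\,\sqrt{\log(en)}\le\tau\sqrt{u_s\lambda\ell/N}\le\tau\sqrt{\ell/N}\,u_s.$$

Apply Lemma A.3 conditionally and then average. In both norms we obtain, with a universal constant $C_1$,

$$\mathbb E\|F_s-F_{s-1}\|_\star\le C_1\tau\sqrt{\ell_\star/N}\,u_s. \tag{8}$$

First take $N=\lceil4C_1^2\tau^2\ell_\star\rceil$. Then $u_s\le u_{s-1}+u_s/2$, so

$$\mathbb E\|K\|_\star\le2^N\Lambda_\star\le2e^{C\tau^2\ell_\star}\Lambda_\star.$$

Now use (8) with $N=1$ to get

$$\mathbb EG\le C_1\tau\sqrt{\ell_\star}\,\mathbb E\|K\|_\star\lesssim\tau\sqrt{\ell_\star}\,e^{C\tau^2\ell_\star}\Lambda_\star. \tag{9}$$

**Step 2: the fluctuations.** By part 2 of Lemma A.4, for every direction $h=(h_1,\dots,h_n)$,

$$\|DK(z)h\|_{\rm F}\le2\Big(\sum_i\|J_ih_i\|^2\Big)^{1/2}\le2\tau\|K\|^{1/2}\|h\|.$$

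Thus $\|\nabla G\|\le2\tau\|K\|^{1/2}$. Since $\mathbb E\|K\|\le\lambda+\mathbb EG$, Lemma A.1 and part 3 of Lemma A.4 give

$$\big\|\|K\|^{1/2}\big\|_{L^q}\le\sqrt{\lambda+\mathbb EG}+C\tau\sqrt q.$$

Applying Lemma A.1 to $G$, we find

$$\|G-\mathbb EG\|_{L^q}\lesssim\tau\sqrt{q(\lambda+\mathbb EG)}+\tau^2q. \tag{10}$$

With $q=2$, this yields

$$\nu_\star\lesssim\mathbb EG+\tau\sqrt\lambda+\tau^2. \tag{11}$$

As $\tau\sqrt\lambda+\tau^2\le2\tau e^{\tau^2}\Lambda_\star$, bounds (9) and (11) prove (4).

We also have $0\le\nu_\star-\mathbb EG\le\|G-\mathbb EG\|_{L^2}$. So (10) with $q=2\xi^2$ and Markov's inequality prove (5). Finally, (6) follows from (4), (5) and $\tau\xi\sqrt{\nu_\star}\le\nu_\star+\tau^2\xi^2$. □

### A.2. The proof of Theorem 4.2

Under Assumption 3.2, put $t=2\tau^2$, $\beta=(1+t)^{-d/2}$ and $\Delta_{ij}=\mu_i-\mu_j$. For $i\ne j$, Gaussian integration gives

$$M_{ij}=\beta\exp\Big(-\frac{\|\Delta_{ij}\|^2}{2(1+t)}\Big),\qquad\text{so that}\qquad\|\Delta_{ij}\|^2\le2(1+t)\log\frac1{M_{ij}}. \tag{12}$$

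This formula for $M$ appears in both Amini & Razaee (2021) and Liang et al. (2024).

**Lemma A.5.** *Under Assumption 3.2,*

$$\nu_{\rm op}\ge\frac{\tau\gamma}{1+t},\qquad\nu_{\rm F}\ge\frac{\tau}{1+t}\Big(\sum_{i,j}M_{ij}^2\|\Delta_{ij}\|^2\Big)^{1/2}.$$

*Proof.* Gaussian integration by parts and (12) give $\mathbb E[z_iK_{ij}]=-\tau M_{ij}\Delta_{ij}/(1+t)$. By Bessel's inequality, ${\rm Var}f\ge\|\mathbb E[z_if]\|^2$. For the first bound, take $f=(Ky)_i$ with $\|y\|=1$ and sum over $i$. For the second, take $f=K_{ij}$ and sum over $i,j$. □

*Proof of Theorem 4.2.* Put $\rho=\lambda/n$ and $W=\tau^2\sqrt d\,\lambda$. The first claim is that $\nu_{\rm op}\asymp\tau\gamma+W$.

From $2\le\lambda\le1+n\beta$ we get $\beta\ge\lambda/(2n)\ge e^{-\ell}$. Hence $\log(1+t)\le2\ell/d\le1/8$, and so $\tau^2\le2\ell/d$. Together with the hypotheses, this gives

$$t\le1,\qquad\tau^2\ell\le1,\qquad\tau^2\sqrt d\le1,\qquad\tau\sqrt{\lambda\log(en)}\le W. \tag{13}$$

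In particular, Theorem 4.1 gives $\mathbb E\|K\|\lesssim\lambda$.

**Step 1: the lower bound.** The variable $\chi_i=(d-\|z_i\|^2)/\sqrt{2d}$ has mean zero and variance one. For $i\ne j$, integrating by parts twice and using (12) and (7) gives

$$\mathbb E[\chi_iK_{ij}]=\frac{\tau^2M_{ij}}{(1+t)\sqrt{2d}}\Big(d-\frac{\|\Delta_{ij}\|^2}{1+t}\Big)\ge\frac{\tau^2\big(dM_{ij}-2\ell(M_{ij}+\rho)\big)}{(1+t)\sqrt{2d}}.$$

Let $y$ be a nonnegative unit eigenvector of $M$ with eigenvalue $\lambda$. By Cauchy–Schwarz,

$$\nu_{\rm op}\ge\mathbb E\sum_iy_i\chi_i\big((K-M)y\big)_i\ge\frac{\tau^2\big(d(\lambda-1)-4\ell\lambda\big)}{(1+t)\sqrt{2d}}\gtrsim W.$$

The last step uses $\lambda\ge2$ and $d\ge16\ell$. With Lemma A.5, we obtain $\nu_{\rm op}\gtrsim\tau\gamma+W$.

**Step 2: the upper bound.** Let $\psi(u)=ue^{-\|u\|^2/2}$, so that $\nabla_{z_i}K_{ij}=-\tau\psi(x_i-x_j)$. Define

$$R_{ij}=\|\psi(x_i-x_j)-M_{ij}\Delta_{ij}\|.$$

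By the triangle inequality, the parameter $a$ of the map $K$ satisfies $a\le\tau(\gamma+\|R\|)$. We bound $\mathbb ER$ and $R-\mathbb ER$ separately.

For $i\ne j$, put $w=\tau(z_i-z_j)\sim\mathcal N(0,tI)$. Then

$$R_{ij}\le K_{ij}\|w\|+\|\Delta_{ij}\|\,|K_{ij}-M_{ij}|.$$

After reweighting by $K_{ij}/M_{ij}$, the vector $w$ has law $\mathcal N\big(-\frac t{1+t}\Delta_{ij},\frac t{1+t}I\big)$. Therefore

$$\mathbb E\big[K_{ij}\|w\|\big]\le M_{ij}\big(\sqrt{td}+t\|\Delta_{ij}\|\big).$$

Lemma A.1 and part 1 of Lemma A.4, with $M_{ij}$ in place of $\rho$, give $\mathbb E|K_{ij}-M_{ij}|\lesssim\tau M_{ij}\sqrt{\log(e/M_{ij})}$. By (12) and (7),

$$\mathbb ER_{ij}\lesssim\tau\sqrt d\,M_{ij}+\tau M_{ij}\log(e/M_{ij})\le\tau\sqrt d\,M_{ij}+\tau\ell(M_{ij}+\rho).$$

Since $\ell\le\sqrt d$, it follows that $\|\mathbb ER\|\lesssim\tau\sqrt d\,\lambda$.

The map $R$ is pairwise, and $\|D\psi(u)\|\le(1+\|u\|^2)e^{-\|u\|^2/2}$. So

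$$\|\nabla_{z_i}R_{ij}\|\le2\tau K_{ij}\log(e/K_{ij})\le2\tau\ell(K_{ij}+\rho).$$

Because $K^2\preceq\|K\|K$ and $K_{ii}=1$, every row of $K+\rho\mathbf 1\mathbf 1^\top$ has norm at most $\|K\|^{1/2}+\sqrt\lambda$. Lemma A.3, applied to $R$, now gives

$$\mathbb E\|R-\mathbb ER\|\lesssim\tau\ell\big(\lambda+\sqrt{\lambda\log(en)}\big)\lesssim\tau\sqrt d\,\lambda.$$

For the map $K$, we conclude that $\mathbb Ea\lesssim\tau\gamma+W$. Lemma A.4 and the same row bound give $\mathbb Eb\lesssim\tau\sqrt{\ell\lambda}$ and $\mathbb E\kappa\lesssim\tau\sqrt\lambda$. Since $\ell\le\log(en)$, Lemma A.3, (11) and (13) yield $\nu_{\rm op}\lesssim\tau\gamma+W$.

**Step 3: the probability bound.** Take $\xi^2=c\lambda\tau^2d$. If $\xi<1$, the claim is vacuous. Otherwise $\tau\xi\sqrt\lambda=\sqrt c\,W$, and $\tau^2\xi^2\le cW$ by (13). Since $W\lesssim\nu_{\rm op}$, the error in (5) is at most $\nu_{\rm op}/2$ when $c$ is small enough. □

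### A.3. The proof of Theorem 4.3

We keep the notation $t,\beta,\Delta_{ij}$ of Section A.2.

*Proof of part 1.* Here $M=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$ and $n\ge\beta^{-2}\ge3$. So $n\beta\le\Lambda_\star\le2n\beta$. Since $\tau^2d/2\le\log(1/\beta)\le\tau^2d$ and $\tau^2d\ge1$, we have $\tau^2d/2\le\ell_\star\le2\tau^2d$.

Each coordinate pair of $(x_1-x_2,x_1-x_3)$ has a covariance matrix with eigenvalues $\tau^2$ and $3\tau^2$. Hence $\mathbb E[K_{12}K_{13}]=[(1+\tau^2)(1+3\tau^2)]^{-d/2}$, and

$${\rm Cov}(K_{12},K_{13})=\beta^2\Big[\Big(1+\frac{\tau^4}{(1+\tau^2)(1+3\tau^2)}\Big)^{d/2}-1\Big]\ge\beta^2\big(e^{\tau^4d/32}-1\big).$$

This covariance is at most ${\rm Var}K_{12}$. Therefore

$$\nu_\star^2\ge\frac1n\mathbb E\|(K-M)\mathbf 1\|^2\ge(n-1)^2\,{\rm Cov}(K_{12},K_{13})\gtrsim\Lambda_\star^2\big(e^{\tau^2\ell_\star/64}-1\big).$$

The inequality $e^x-1\ge xe^{x/2}$ for $x\ge0$ finishes the proof. □

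*Proof of part 2.* Here $\beta\ge1/e$ and $t\le2$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. By a union bound, there are unit vectors $u_1,\dots,u_k$ whose pairwise distances lie in $[1,2]$.

Give cluster $p$ the mean $ru_p$. Let $O$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries

$$O_{pq}=\exp\Big(-\frac{r^2\|u_p-u_q\|^2}{2(1+t)}\Big).$$

By continuity, we can choose $r$ so that $\|O\|_\star=\frac12\|I_k\|_\star$. As $O_{pq}\ge e^{-2r^2}$, in either norm we get $e^{2r^2}\ge2\sqrt{k-1}$. Thus $r^2\ge\frac14\log k$.

Let $E$ be the all-ones matrix of size $n/k$. Then $M=(1-\beta)I+\beta(I_k+O)\otimes E$, which gives the stated orders of $\Lambda_\star$ and $\ell_\star$.

If $\star={\rm F}$, Lemma A.5 gives $\nu_{\rm F}\gtrsim\tau r(n/k)\|O\|_{\rm F}$, as required.

If $\star={\rm op}$, let $y$ be a nonnegative unit eigenvector of $O\otimes E$ with eigenvalue $n/(2k)$. For $q\ne p$ we have $\langle u_p,u_p-u_q\rangle\ge1/2$. So for $i$ in cluster $p$,

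$$\Big\langle u_p,\sum_jy_jM_{ij}\Delta_{ij}\Big\rangle\ge\frac{\beta rn}{4k}\,y_i.$$

Hence $\gamma\ge\beta rn/(4k)$, and Lemma A.5 completes the proof. □

### A.4. The proof of Theorem 5.1

The matrices $\mathbb EK_v$ and $B_v$ differ only on the diagonal, where they differ by at most one. By (2) and a union bound, with probability at least $1-V/n$,

$$\eta:=\frac1V\sum_v\|K_v-B_v\|\lesssim1+\frac1V\sum_v\tau^{(v)}\sqrt{\ell^{(v)}}\,\lambda^{(v)}.$$

The rest of the argument is deterministic. Put $Q=I-P$, so that $QB_v=0$. For any matrix $A$,

$$\|Q[A]_k\|\le\|QA\|,\qquad\|A-[A]_k\|\le\|QA\|. \tag{14}$$

The first inequality holds because $[A]_k$ is $A$ multiplied on the right by an orthogonal projection. The second holds because $PA$ has rank at most $k$.

By the first inequality and induction, all iterates satisfy $V^{-1}\sum_v\|Q\widetilde K_v\|\le\eta$ and $\|QK^*\|\le\eta$. By the second, the truncation defining $K^*$ has error at most $\eta$, and the truncations defining the $\widetilde K_v$ have average error at most $\eta$.

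Let $e_s=\|K^*-B\|$ after the $s$-th update of $K^*$. The triangle inequality gives

$$e_1\le3\eta,\qquad e_{s+1}\le2\eta+\tfrac12(\eta+e_s).$$

So $e_s\le5\eta$ for every $s$.

Finally, $(I-HH^\top)K^*=0$. Also $P=BB^+$, since $\lambda_k(B)>0$. The orthogonal projections $HH^\top$ and $P$ have equal rank, so

$$\|HH^\top-P\|=\|(I-HH^\top)P\|=\|(I-HH^\top)(B-K^*)B^+\|\le\frac{5\eta}{\lambda_k(B)}.\qquad\square$$
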